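# VERTEX TUPLES, SPECTRAL ENCODINGS AND THE DEPTH OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global filters are known to lower the worst-case depth at which a graph neural network computes a 1-WL coloring with $m$ classes from $m-1$ to $\lfloor m/2\rfloor$. The lower bound was known only for networks that never exceed 1-WL. We prove that it persists in much stronger models. With features on $k$-tuples of vertices, for every $k$, the worst case is exactly $\lfloor m/2\rfloor$ with polynomial filters, exactly $\lfloor (m-1)/2\rfloor$ with degree-normalized filters, and exactly $\lfloor (m-3)/2\rfloor$ when spectral and distance encodings of all vertex pairs are given for free. The second value was open for odd $m$ even at $k=1$. The factor two comes from aggregating over one vertex at a time. If a layer aggregates over $p<k$ vertices at once, the factor becomes the least sum of positive integers whose product exceeds $p$, and we determine the depth to within two layers.

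## 1 INTRODUCTION

A message-passing network follows color refinement (1-WL) at the rate of one round per layer (Morris et al., 2019; Xu et al., 2019). If the stable coloring has $m$ classes, computing it can take $m-1$ layers. Anonymous (2026) recently determined what global filters save. When a layer may apply any polynomial in the adjacency matrix, the worst case is $\lfloor m/2\rfloor$. When filters may also use the degree matrix, it lies between $\lfloor m/2\rfloor-1$ and $\lfloor (m-1)/2\rfloor$.

Those lower bounds are computed on the $m\times m$ quotient of the graph, which is all that such networks can see. More expressive architectures see the graph itself. Higher-order networks keep features on tuples of vertices (Morris et al., 2019; Maron et al., 2019b), and graph transformers read distances and eigenspace projections of pairs (Zhang et al., 2024). Both are explicitly outside the model of Anonymous (2026), and either might find a shortcut.

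> *Does a network that is stronger than 1-WL reach 1-WL sooner?*

In the worst case it hardly does. Once filters are present, tuples of any length save no layer, and the encodings save exactly one layer over normalized filters.

### 1.1 Our Results

The *order* $k$ of a network is the length of the tuples that carry features. Its *arity* $p$ is the number of vertices over which a layer aggregates simultaneously. Message passing, attention and the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) have arity one. We write $\mathcal A$ for the polynomials in the adjacency matrix $A$, and $\mathcal D$ for the algebra generated by $I$, $A$ and the degree matrix $D$.

**Theorem** (Informal version of Theorem 1)**.** *Over graphs whose 1-WL coloring has $m\ge3$ classes, networks of arity one need exactly the following worst-case depth to compute it.*

| | no filters | filters from $\mathcal A$ | filters from $\mathcal D$ | pair encodings from $\mathcal D$ |
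|---|---|---|---|---|
| order $1$ | $m-1$ (known) | $\lfloor m/2\rfloor$ (known) | $\lfloor (m-1)/2\rfloor$ | $\lfloor (m-3)/2\rfloor$ |
| each order $k\ge2$ | $\lfloor (m+1)/2\rfloor$ | $\lfloor m/2\rfloor$ | $\lfloor (m-1)/2\rfloor$ | $\lfloor (m-3)/2\rfloor$ |

*At arity $p<k$ the depth is $m/g(p)$ up to an absolute additive constant, where $g(p)=3\log_3p+O(1)$ is the least sum of positive integers whose product exceeds $p$.*

This strengthens the worst-case theorem of Anonymous (2026) in three ways. It closes the gap for $\mathcal D$, whose value was known for even $m$ and for $m=3,5$. It gives exact values for models beyond 1-WL. It also makes halving the case $g(1)=2$ of a law that holds at every arity.

The same tools settle two further ranges left open in that paper (Theorem 2). The worst-case multiplicative depth, known to lie between $\lfloor m/2\rfloor-1$ and $m-3$, is $\lfloor 2(m-2)/3\rfloor$. The worst-case leaf budget, known to lie between $2^{\lfloor m/2\rfloor-1}$ and $2^{m-3}$, is the largest product of positive integers with sum $m-2$.

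As in the theorem we improve, the parameter is $m$. Our graphs have at least doubly exponentially many vertices, and we make no claim of tightness in the number $n$ of vertices.

### 1.2 Related Work

**Depth with global filters.** The closest work is Anonymous (2026), and we build on two of its ideas. One is to count separately the dimensions added by filtering and by multiplication, which Lemma 1 iterates. The other is the "paired tail", a quotient matrix whose shape reappears in Equation (2). The upper bounds over $\mathcal A$ and $\mathcal D$ at arity one are theirs. Our main task is to realize such a matrix by a graph that does not reveal its classes early to tuples or to spectral data.

**Iteration numbers.** The number of rounds that $k$-WL needs to reach its own stable coloring is well understood in terms of $n$. It can be $n-1$ for $k=1$ (Kiefer & McKay, 2020), and its worst case is $\Theta(n^{k-1})$ for $k\ge2$ (Fürer, 2001; Döring & Neuen, 2026; Curticapean et al., 2026). Gai et al. (2025) prove a linear lower bound for spectral invariant networks to reach their own full power. We instead fix the 1-WL coloring as the target and let the model grow. Grohe et al. (2023) study trade-offs between dimension and rounds in terms of $n$. That 2-WL counts walks quickly is used by Lichter et al. (2019), and measuring architectures by nested aggregations follows Geerts & Reutter (2022).

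**Parity constructions.** Our graphs encode linear equations over $\mathbb F_2$, following Immerman (1981), Cai et al. (1992) and Berkholz & Nordström (2016). Joining two local assignments when they agree on a shared variable is the encoding used by Lichter & Vinall-Smeeth (2026). The lower bound is a strategy in the style of the bijective game of Hella (1996), with the usual halving of distances from locality arguments. Giving each level of a parity circuit its own gadgets would cost an extra color class per level. We obtain exact constants by placing all levels in a single gadget.

## 2 PRELIMINARIES AND THE NETWORK MODEL

**Partitions and subspaces.** Graphs are finite, simple and uncolored, with vertex set $V$. For a partition $\pi$ of $V$, let $\mathbb K^\pi\subseteq\mathbb R^V$ be the space of vectors constant on its classes. A subspace $X$ *induces* the coarsest partition $\pi_X$ with $X\subseteq\mathbb K^{\pi_X}$. A partition is *equitable* if $\mathbb K^\pi$ is $A$-invariant. The stable coloring $W$ is the coarsest equitable partition, and $m=|W|$. The space $\mathbb K^W$ is also $D$-invariant.

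We write $\mathcal C(X)=\sum_{l\ge0}A^lX$. The space $X\odot Y$ is spanned by the entrywise products of vectors of $X$ and $Y$, and $X^{\odot s}$ is the $s$-fold product. By polynomial interpolation, a subspace $X$ that contains the all-ones vector $\mathbf 1$ and is closed under $\odot$ equals $\mathbb K^{\pi_X}$.

**The network model.** The *type* of a tuple $\bar v$ of vertices records which of its entries are equal and which are adjacent. Its *encoded type* records $M(v_i,v_j)$ for all $i,j$ and all $M\in\mathcal D$. Let $H:V^k\to\mathbb R^d$, and let $\bar v$ have any length. The *view* $H[\bar v]$ consists of the type of $\bar v$ and the indexed family of all values $H(v_{i_1},\dots,v_{i_k})$. We write $\bar v_{i\to w}$ for $\bar v$ with its $i$-th entry replaced by $w$.

**Definition 1.** A network of *order* $k$ and *arity* $p$ over a set $\mathcal M$ of matrices starts with the one-hot encoding $H^{(0)}$ of the types of $k$-tuples. Its layers compute

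$$H^{(t+1)}(\bar v)=\phi_t\Big(H^{(t)}[\bar v],\ \{\{H^{(t)}[\bar v\bar w]:\bar w\in V^p\}\},\ \Big(\sum_{w\in V}M(v_i,w)\,H^{(t)}(\bar v_{i\to w})\Big)_{M\in F_t,\ i\le k}\Big).$$

The finite filter sets $F_t\subseteq\mathcal M$, the functions $\phi_t$ and the widths are arbitrary and may depend on the graph. A *plain* network has $\mathcal M=\varnothing$. An *encoded* network has $\mathcal M=\mathcal D$ and uses encoded types in place of types throughout. A network *computes $W$ at depth $L$* if the partition of $V$ by the values $H^{(L)}(v,\dots,v)$ refines $W$.

We consider four kinds of network, each at least as strong as the one before: plain, over $\mathcal A$, over $\mathcal D$, and encoded. For $k=p=1$ the first three are the networks of Anonymous (2026) with a global readout. The readout is the same at all vertices and can be absorbed into $\phi_t$.

## 3 THE EXACT DEPTH AT EVERY ORDER

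For $p\ge1$ put

$$g(p)=\min\{s_1+\dots+s_h:\ h\ge1,\ s_i\in\mathbb Z_{\ge1},\ s_1\cdots s_h>p\}.$$

The first values are $2,3,4,5,5,6,6,6$. Always $2\le g(p)\le p+1$, and a minimizing list has all $s_i\ge2$.

**Theorem 1.** *Let $m\ge3$. Consider the maximum, over graphs whose stable coloring has $m$ classes, of the least depth at which a network of order $k$ and arity $p$ computes $W$.*

*(a) For $p=1$ and every $k\ge1$, the maximum is $\lfloor m/2\rfloor$ over $\mathcal A$, $\lfloor(m-1)/2\rfloor$ over $\mathcal D$, and $\lfloor(m-3)/2\rfloor$ for encoded networks. For plain networks of every order $k\ge2$ it is $\lfloor(m+1)/2\rfloor$.*

*(b) For all $k$ and $p$ and all four kinds of network, the maximum is at least $\lceil(m-4)/g(p)\rceil$. If $k>p$, it is at most $\lceil(m-4)/g(p)\rceil+2$.*

Section 3.1 proves the upper bounds. Section 3.2 constructs the graphs, and Section 3.3 proves the lower bounds on them.

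### 3.1 The Gain of a Layer and the Upper Bound

We first measure how many classes are gained by multiplying until filtering has something new to act on.

**Lemma 1.** *Let $\pi$ be strictly coarser than $W$, and put $X_0=\mathcal C(\mathbb K^\pi)$. As long as $X_i$ does not induce $W$, there is a least $s_{i+1}$ such that $X_i^{\odot s_{i+1}}$ is not $A$-invariant, and we put $X_{i+1}=\mathcal C(X_i^{\odot s_{i+1}})$. All these exponents are at least $2$, and*

$$\dim X_i\ge|\pi|+1+s_1+\dots+s_i,\qquad |\pi_{X_i}|\ge|\pi|+s_1+\dots+s_{i+1},\tag{1}$$

*the second inequality whenever $X_i$ does not induce $W$.*

*Proof.* All the spaces contain $\mathbf 1$ and lie in $\mathbb K^W$. Since $\pi$ is not equitable, $\dim X_0\ge|\pi|+1$.

Suppose $X_i$ does not induce $W$. Its powers increase strictly until they become closed under products, at which point they equal $\mathbb K^{\pi_{X_i}}$. That space is not $A$-invariant, while $X_i$ is. So $s=s_{i+1}$ exists, $s\ge2$, and the first $s$ powers are distinct. Hence

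$$|\pi_{X_i}|\ge\dim X_i^{\odot s}\ge\dim X_i+s-1.$$

Closing $X_i^{\odot s}$ under $A$ adds at least one more dimension. Both inequalities follow by induction. □

A layer of arity $p$ can perform several of these stages at once. A *pattern* is a rooted tree whose edges have lengths in $\{0,\dots,p+1\}$, whose root has one child, and whose other non-leaves, the *inner vertices*, have at least two children. A pattern with $d$ leaves has at most $d-1$ inner vertices.

To define the *kernel* $K_T(v,w_1,\dots,w_d)$ of a pattern $T$, place its root at $v$ and its leaves at $w_1,\dots,w_d$. Then sum, over all placements of the inner vertices, the product of the entries of $A^l$ along the edges, $l$ being the length of the edge. Given $\pi$, let $Q_d$ be spanned by the vectors

$$v\mapsto\sum_{\bar w}K_T(v,\bar w)\prod_i\mathbf 1_{C_i}(w_i),$$

where $T$ has at most $d$ leaves and the $C_i$ are classes of $\pi$. A *$p$-step* replaces $\pi$ by $\pi'=\pi_{Q_p}$.

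**Proposition 1.** *If $\pi$ is coarser than $W$, then so is $\pi'$, and either $\pi'=W$ or $|\pi'|\ge|\pi|+g(p)$.*

*Proof.* Each spanning vector is built from class indicators by applying $A$ and multiplying, so $\mathbb K^\pi\subseteq Q_p\subseteq\mathbb K^W$. Put $\mathcal C'(X)=\sum_{l\le p+1}A^lX$. Then $Q_1=\mathcal C'(\mathbb K^\pi)$. Identifying the roots of $s\ge2$ patterns and attaching a new root shows that $\mathcal C'(Q_d^{\odot s})\subseteq Q_{ds}$.

Suppose $\pi'\ne W$ and $|\pi'|<|\pi|+g(p)$. Then $\dim Q_p\le|\pi|+p$. If $\mathbb K^\pi\subseteq X$ and $\mathcal C'(X)\subseteq Q_p$, the partial sums $X,\ X+AX,\dots$ therefore cannot grow $p+1$ times, and so $\mathcal C'(X)=\mathcal C(X)$.

Take the spaces of Lemma 1 and put $d_i=s_1\cdots s_i$. We show by induction that, for every $i$, the space $X_i$ is defined, $d_i\le p$, and $X_i\subseteq Q_{d_i}$. For $i=0$ we have $X_0=Q_1$. Given the claim for $i$, the space $X_i\subseteq Q_p$ does not induce $W$, so (1) gives $s_1+\dots+s_{i+1}<g(p)$. By the definition of $g$, this forces $d_{i+1}\le p$. Hence $X_{i+1}=\mathcal C'(X_i^{\odot s_{i+1}})\subseteq Q_{d_{i+1}}$. But $d_i\ge2^i$, a contradiction. □

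*Proof of the upper bounds in Theorem 1.* From $c$ classes, $\lceil(m-c)/g(p)\rceil$ $p$-steps reach $W$. One layer of arity $p$ performs a $p$-step once the kernels of the finitely many patterns with at most $p$ leaves can be read from its views.

*Plain networks with $k>p$.* The first layer computes the degree partition, which has at least two classes because $m>1$. It also stores $A^l(v_1,v_2)$ for $l\le p+1$, by summing over the at most $p$ interior vertices of a walk. The second layer performs a $1$-step, whose kernels are $I,A,A^2$, and so reaches $W$ or at least four classes. It also stores the kernels needed for $p$-steps. Each of these has at most $p+1\le k$ arguments and is a sum over at most $p-1$ vertices. All later layers perform $p$-steps. The total is at most $2+\lceil(m-4)/g(p)\rceil$, which is $\lfloor(m+1)/2\rfloor$ for $p=1$.

*Filters.* We rederive the two bounds of Anonymous (2026). Filters from $\mathcal A$ perform a $1$-step in every layer, giving depth at most $\lceil(m-1)/2\rceil=\lfloor m/2\rfloor$.

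Over $\mathcal D$, the first layer computes the partition induced by $X=\mathcal D\mathbf 1\subseteq\mathbb K^W$. This space is $A$-invariant and contains the indicators of the degree classes. If it does not induce $W$, it is not of the form $\mathbb K^\sigma$. It then lies strictly between the span of those indicators and $\mathbb K^{\pi_X}$, so $|\pi_X|\ge4$. The depth is thus at most $1+\lceil(m-4)/2\rceil=\lfloor(m-1)/2\rfloor$.

*Encodings.* The orthogonal projection $\Pi$ onto $\ker(D-A)$ lies in $\mathcal D$ and averages over each connected component. Every $M\in\mathcal D$ vanishes between different components, so $(M\mathbf 1)_v=(M\Pi)(v,v)/\Pi(v,v)$. The input therefore already determines $\pi_X$, and $\lceil(m-4)/2\rceil=\lfloor(m-3)/2\rfloor$ layers suffice. □

### 3.2 The Parity Tail

Fix integers $s_1,\dots,s_{q-1}\ge2$ and $s_q\ge1$, and let

$$U=\mathbb F_2^{s_1}\times\dots\times\mathbb F_2^{s_q}.$$

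Write $c_{j,i}$ for the $i$-th coordinate form of block $j$, and $\delta_{j,i}$ for the corresponding unit vector. Let $\Lambda_j$ be the space of linear forms in the first $j$ blocks, and $U_j$ the space of vectors whose first $j$ blocks vanish. Define sets of *output* and *input* forms by

$$O_0=\{0\},\qquad O_j=(c_{j,1}+\dots+c_{j,s_j})+\Lambda_{j-1}\quad(1\le j<q),$$

$$I_j=\{c_{j,1},\dots,c_{j,s_j}\}+\Lambda_{j-1}\quad(1\le j\le q).$$

These sets are pairwise disjoint.

A *skeleton* $\Gamma$ is a finite bipartite graph on *nodes* and *wires*. Every wire has a *level* $j\in\{0,\dots,q-1\}$, and every edge $e$ carries a form $\ell_e$, subject to two conditions:

- Each node has exactly one edge for every form in $\bigcup_{j<q}(O_j\cup I_{j+1})$, and no others.
- Each wire of level $j$ has exactly one edge for every form in $O_j\cup I_{j+1}$, and no others.

Skeletons of girth greater than any given $R$ exist by a standard covering argument. Free groups are residually finite, so some finite group $\Theta$ has elements $\theta_\ell$, one for each form, that satisfy no nonempty reduced relation of length at most $R$. Take the elements of $\Theta$ as nodes, and join $x$ to the wire $(x\theta_\ell,j)$ for each $\ell\in O_j\cup I_{j+1}$. Consecutive edges of a cycle carry different forms, so a cycle spells a reduced relation of its own length. We fix a skeleton of girth greater than $2^{pq+1}$. In particular, two nodes share at most one wire.

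**Definition 2.** The *parity tail* $G$ has a *fiber* $\{x\}\times U$ of vertices over each node $x$. Whenever $e=xz$ is an output edge and $e'=yz$ is an input edge at the same wire $z$,

$$(x,a)\sim(y,b)\iff \ell_e(a)=\ell_{e'}(b).$$

There are no other edges. The *anchored parity tail* $G^*$ is defined by the same rule after attaching a new node, an *anchor*, to each wire of level $0$. The single edge of an anchor is an output edge carrying the constant form $1$.

Let $\mathrm{wt}_j(a)$ be the Hamming weight of block $j$ of $a$. Let $\mathcal P$ be the partition of $U$ into $\{0\}$ and the sets $\{a\in U_{j-1}:\mathrm{wt}_j(a)=i\}$, for $1\le j\le q$ and $1\le i\le s_j$.

**Proposition 2.** *The stable coloring of $G$ colors $(x,a)$ by the class of $a$ in $\mathcal P$, and so has $1+\sum_js_j$ classes. That of $G^*$ has the same classes and one more, formed by all vertices over anchors. In $G^*$ the degree is constant on every fiber.*

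*Proof.* Put $\omega_j=\sum_{\ell\in O_j}(-1)^\ell$ and $\beta_j=\sum_{\ell\in I_j}(-1)^\ell$. These vectors in $\mathbb R^U$ are sums of disjoint sets of characters, so they are nonzero and pairwise orthogonal. Explicitly, $\omega_0=\mathbf 1$, and for $j\ge1$,

$$\omega_j=|\Lambda_{j-1}|\,\mathbf 1_{U_{j-1}}\odot(-1)^{\mathrm{wt}_j},\qquad \beta_j=|\Lambda_{j-1}|\,\mathbf 1_{U_{j-1}}\odot(s_j-2\,\mathrm{wt}_j).$$

Identify $f\in\mathbb R^U$ with the vector $(x,a)\mapsto f(a)$ on $G$. The indicator of $\ell(a)=\ell'(b)$ is $\frac12(1+(-1)^{\ell(a)+\ell'(b)})$, so $A$ acts on such vectors as

$$B=\gamma\,\mathbf 1\mathbf 1^{\mathsf T}+\frac12\sum_{j=0}^{q-1}\big(\omega_j\beta_{j+1}^{\mathsf T}+\beta_{j+1}\omega_j^{\mathsf T}\big),\qquad\gamma=\sum_{j<q}|O_j||I_{j+1}|.\tag{2}$$

The image of $B$ lies in $\mathbb K^{\mathcal P}$, so $\mathcal P$ gives an equitable partition.

Conversely, suppose $\mathbb K^W$ contains $\mathbf 1_{U_j}$ and $\omega_j$, as it does for $j=0$. Applying $B$ to $\omega_j$ shows that it contains $\beta_{j+1}$, which separates the values of $\mathrm{wt}_{j+1}$ on $U_j$. So it contains the indicator of each set $\{a\in U_j:\mathrm{wt}_{j+1}(a)=i\}$. In particular it contains $\mathbf 1_{U_{j+1}}$ and, if $j+1<q$, also $\omega_{j+1}$. By induction $W$ is given by $\mathcal P$.

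By (2), the degree of $(x,a)$ in $G$ is $|U|(\gamma+s_1/2-\mathrm{wt}_1(a))$. In $G^*$ this vertex gains $|U|\,\mathrm{wt}_1(a)$ neighbors over anchors, so its degree becomes $|U|(\gamma+s_1/2)$. Vertices over anchors have the smaller degree $|U|s_1/2$. The stable coloring of $G^*$ therefore restricts to an equitable partition of $G$, which must refine the one given by $\mathcal P$. Finally, adding the anchor class to $\mathcal P$ gives an equitable partition of $G^*$: the function $\mathrm{wt}_1$ is constant on each class $C$ of $\mathcal P$, and every vertex over an anchor has $\sum_{a\in C}\mathrm{wt}_1(a)$ neighbors in that class. □

### 3.3 Twists and the Lower Bound

In this subsection the graph is either $G$, with $\mathcal M=\mathcal A$, or $G^*$, with $\mathcal M=\mathcal D$. In the second case $\Gamma$ includes the anchors. Call $Y\subseteq V(\Gamma)$ *$r$-convex* if every path of length at most $r$ with both ends in $Y$ stays in $Y$.

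**Definition 3.** A *$(t,r)$-twist* consists of an $r$-convex *domain* $Y$, a vector $u_x\in U_t$ for each node $x\in Y$, and a bit $\varepsilon_z$ for each wire $z\in Y$. The bits must vanish on levels below $t$, and every edge $e=xz$ inside $Y$ must satisfy

$$\ell_e(a+u_x)=\ell_e(a)+\varepsilon_z\qquad(a\in U).\tag{3}$$

The twist maps each vertex $(x,a)$ with $x\in Y$ to $(x,a+u_x)$.

A $(t,r)$-twist is also a twist for all smaller values of $t$ and $r$. The next lemma is the reason spectral information does not help.

**Lemma 2.** *A $(0,2)$-twist preserves types. A $(1,2)$-twist preserves $M(v,w)$ for every $M\in\mathcal M$ and all vertices $v,w$ over its domain.*

*Proof.* If two nodes of $Y$ share a wire, that wire lies in $Y$. By (3), both sides of the adjacency condition then change by the same bit. This proves the first claim.

For a node $x$ and a linear form $\ell$, the *character* $\chi_{x,\ell}$ equals $(-1)^{\ell(a)}$ at $(x,a)$ and vanishes off the fiber of $x$. The characters form an orthogonal basis of $\mathbb R^V$. Write $\mathbf 1_x=\chi_{x,0}$. For $e=xz$ write $\chi_e=\chi_{x,\ell_e}$, with $\chi_e=-\mathbf 1_x$ if $x$ is an anchor. Then

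$$A=\frac12\sum_{(e,e')}\big(\mathbf 1_x\mathbf 1_y^{\mathsf T}+\chi_e\chi_{e'}^{\mathsf T}\big),\tag{4}$$

summed over ordered pairs of edges $e=xz$, $e'=yz$ at a common wire, one an output and the other an input.

Divide the characters into *groups*:

- The *base group* contains all $\mathbf 1_x$ and the $\chi_e$ of all input edges at wires of level $0$.
- For each wire of positive level, the $\chi_e$ of its edges form a group.
- Each remaining character is a group by itself.

The groups are disjoint because no node carries a form twice. By (4), $A$ preserves the span of each group. On $G^*$ so does $D$, which is scalar on each fiber. Every $M\in\mathcal M$ therefore preserves these spans, and so is a linear combination of matrices $\chi\chi'^{\mathsf T}$ with $\chi,\chi'$ in one group.

It remains to check that $\chi(v)\chi'(w)$ is preserved. We may assume that $v$ and $w$ lie in the fibers supporting $\chi$ and $\chi'$. If $\chi=\chi'$, both factors change by the same sign. In the base group neither factor changes, because its forms vanish on $U_1$. For two different characters of a wire $z$, convexity puts $z$ in $Y$, and both factors are multiplied by $(-1)^{\varepsilon_z}$. □

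The central step extends a twist to $p$ more nodes. Preventing a parity of block $j$ from flipping requires control of all $s_j$ of its coordinates, so the number of nodes needed multiplies from level to level.

**Lemma 3.** *Let $0\le t<t'<q$ with $s_{t+1}\cdots s_{t'}>p$, and let $r\ge1$ with $2^pr$ below the girth. Given any $p$ nodes, every $(t',2^pr)$-twist extends to a $(t,r)$-twist whose domain contains them.*

*Proof.* Let $Y$ be the domain. Lemma A.1 gives an $r$-convex set $Y'\supseteq Y$ containing the given nodes. The graph $\Gamma[Y']$ consists of $\Gamma[Y]$, some separate trees, and some trees hanging from $Y$ by one edge each. Orient the hanging trees away from $Y$. Their leaves are among the given nodes. Assign zero throughout the separate trees.

For a vertex $y$ of a hanging tree, let $\mu(y)$ count the leaves at or below it, so $1\le\mu(y)\le p$. Put $\kappa_j=s_{t+1}\cdots s_j$, with $\kappa_j=1$ for $j\le t$. We assign values outward from $Y$. The bit of a new wire is determined by its parent through (3). We maintain the following condition.

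$(*)$ *If a wire of level $j$ has bit $1$, each of its children $x$ in a hanging tree has $\mu(x)<\kappa_j$.*

The forms at wires of level below $t'$ are unaffected by translations in $U_{t'}$. So a wire that lies in $Y$, or whose parent does, can have bit $1$ only at a level $j\ge t'$. There $\kappa_j>p$, and $(*)$ holds.

Now let $x$ be a new node whose parent wire $z$ has level $j$, and let $\ell$ be the form on $xz$. If $\varepsilon_z=0$, set $u_x=0$, so that all children of $x$ get bit $0$. Suppose $\varepsilon_z=1$. Then $1\le\mu(x)<\kappa_j$, so $j>t$, and in particular $x$ is not an anchor. A child wire of level at least $j$ satisfies $(*)$ whatever bit it gets, because $\kappa$ is nondecreasing. It remains to handle the child wires of lower level.

*Case $\ell\in I_{j+1}$.* Write $\ell\in c_{j+1,i}+\Lambda_j$ and set $u_x=\delta_{j+1,i}$. Then $\ell(u_x)=1$. Edges from $x$ to wires of level below $j$ carry forms in $\Lambda_j$, so those wires get bit $0$.

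*Case $\ell\in O_j$.* Call a child wire $z'$ *heavy* if $\mu(z')\ge\kappa_{j-1}$. Since $\mu(x)<s_j\kappa_{j-1}$, fewer than $s_j$ children are heavy. Choose $i$ so that no edge from $x$ to a heavy child carries a form in $c_{j,i}+\Lambda_{j-1}$, and set $u_x=\delta_{j,i}$. Then $\ell(u_x)=1$. A child of level below $j$ gets bit $1$ only if its form lies in $c_{j,i}+\Lambda_{j-1}$. Such a child has level $j-1$ and is not heavy, so it satisfies $(*)$.

In both cases $u_x\in U_{j-1}\subseteq U_t$. Every wire of a hanging tree has a child, so by $(*)$ it has bit $1$ only at a level above $t$. The result is a $(t,r)$-twist. □

Call features $H$ *$(t,r)$-invariant* if $H[\bar v]=H[\bar v']$ whenever a $(t,r)$-twist maps a tuple $\bar v$, of any length, to $\bar v'$.

**Proposition 3.** *Let $t,t',r$ be as in Lemma 3, with $r\ge2$. Consider a network of arity $p$ and any order, possibly encoded, with filters in $\mathcal M$. Assume that $t\ge1$ or that the network is plain. If $H^{(i)}$ is $(t,r)$-invariant, then $H^{(i+1)}$ is $(t',2^pr)$-invariant.*

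*Proof.* Let a $(t',2^pr)$-twist map a $k$-tuple $\bar v$ to $\bar v'$. It is also a $(t,r)$-twist, so it preserves the types used by the network and the first argument of $\phi_i$.

For each $p$-tuple $\bar x$ of nodes, choose an extension by Lemma 3. This extension permutes the tuples $\bar w$ lying over $\bar x$. Together these permutations form a bijection $\bar w\mapsto\bar w'$ of $V^p$ with $H^{(i)}[\bar v\bar w]=H^{(i)}[\bar v'\bar w']$. So the second arguments agree.

Extending to single nodes in the same way gives a bijection $w\mapsto w'$ of $V$ with $H^{(i)}(\bar v_{j\to w})=H^{(i)}(\bar v'_{j\to w'})$ for every $j$. If filters are present, then $t\ge1$, and Lemma 2 gives $M(v_j,w)=M(v'_j,w')$. So the third arguments agree too. □

To obtain exact values at arity one, we treat the first layer separately. The proof is in Appendix B.

**Proposition 4.** *In a network of arity one over $\mathcal M$ that is not encoded, $H^{(1)}$ is $(1,4)$-invariant. In a plain network of arity one on $G^*$, it is $(0,4)$-invariant.*

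*Proof of the lower bounds in Theorem 1.* Let $x$ be a node other than an anchor. The domain $\{x\}$ with $u_x=\delta_{q,1}$ is a $(q-1,r)$-twist for every $r$. It maps $(x,0)$ to $(x,\delta_{q,1})$, which lies in a different stable class. Hence features that are $(t,r)$-invariant for some $t\le q-1$ do not compute $W$. By Lemma 2, $H^{(0)}$ is $(0,2)$-invariant without encodings, and $(1,2)$-invariant on $G^*$ with them.

(a) Take $s_1=\dots=s_{q-1}=2$, and choose $q$ and $s_q\in\{1,2\}$ so that there are $m$ classes. By Proposition 2, this gives $q=\lfloor m/2\rfloor$ on $G$ and $q=\lfloor(m-1)/2\rfloor$ on $G^*$. Proposition 4 and Proposition 3 with $t'=t+1$ yield the following.

| network | graph | invariance of $H^{(i)}$ | range | depth at least |
|---|---|---|---|---|
| plain | $G^*$ | $(i-1,\,2^{i+1})$ | $1\le i\le q$ | $q+1=\lfloor(m+1)/2\rfloor$ |
| over $\mathcal A$ | $G$ | $(i,\,2^{i+1})$ | $0\le i\le q-1$ | $q=\lfloor m/2\rfloor$ |
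| over $\mathcal D$ | $G^*$ | $(i,\,2^{i+1})$ | $0\le i\le q-1$ | $q=\lfloor(m-1)/2\rfloor$ |
| encoded | $G^*$ | $(i+1,\,2^{i+1})$ | $0\le i\le q-2$ | $q-1=\lfloor(m-3)/2\rfloor$ |

(b) It suffices to treat encoded networks. The bound is zero for $m\le4$, so let $m\ge5$. Take a list $\sigma_1,\dots,\sigma_h\ge2$ with sum $g(p)$ and product greater than $p$, and put $L=\lfloor(m-5)/g(p)\rfloor$. Let the block sizes be $2$, then $L$ copies of this list, then $m-4-Lg(p)\ge1$. Then $G^*$ has $m$ classes, and $q=hL+2$.

By Proposition 3, $H^{(i)}$ is $(1+hi,\,2^{pi+1})$-invariant for $0\le i\le L$. Since $1+hL=q-1$, the depth is at least $L+1=\lceil(m-4)/g(p)\rceil$. □

The graphs do not depend on $k$, so each lower bound holds on a single graph for all orders at once.

### 3.4 Consequences for Architectures

**Higher-order refinement.** We use the version of $k$-WL from Cai et al. (1992), in which the color of a vertex is that of its constant tuple.

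**Corollary 1.** *For every $k\ge2$ and $m\ge3$, the worst-case number of rounds after which the vertex colors of $k$-WL refine a 1-WL coloring with $m$ classes is exactly $\lceil m/2\rceil$.*

*Proof.* A round is a plain layer of arity one, which gives the lower bound. For the upper bound it suffices to take $k=2$. After one round, the color of $(u,v)$ determines $A^2(u,v)$ and both degrees. From then on, if pair colors determine the classes of both endpoints in $\pi$, one more round determines their classes after a $1$-step. The count for plain networks in Section 3.1 applies. □

**Graph transformers.** Encoded types determine shortest-path distances, resistance distances and random-walk probabilities. They also determine the entries of the eigenspace projections of $A$, of the Laplacian and of the normalized Laplacian. Attention with all of these relative encodings still needs $\lfloor(m-3)/2\rfloor$ layers, as do spectral invariant networks.

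**Invariant graph networks.** An equivariant linear layer on order-$k$ tensors (Maron et al., 2019a) sums over at most $k$ indices with prescribed equalities, so it has arity at most $k$. Such networks need at least $\lceil(m-4)/g(k)\rceil$ layers, counting the one that outputs vertex features. Their speed-up is at most logarithmic in $k$.

Definition 1 does not cover symmetry-breaking inputs, such as random identifiers or a chosen eigenbasis. It also does not allow one layer to take arbitrary powers of a matrix built from the current features.

## 4 MULTIPLICATIVE DEPTH AND THE LEAF BUDGET

Anonymous (2026) introduced two further costs. Put $S_0=\mathcal T_1=\mathcal C(\langle\mathbf 1\rangle)$ and

$$S_{j+1}=\mathcal C(S_j\odot S_j),\qquad \mathcal T_d=\mathcal C\Big(\sum_{a=1}^{d-1}\mathcal T_a\odot\mathcal T_{d-a}\Big)\quad(d\ge2).$$

The *multiplicative depth* $d_\odot$ is the least $j$ for which $S_j$ induces $W$. The *leaf budget* $\lambda$ is the least $d$ for which $\mathcal T_d$ does. By their Equation (D.1), $\mathcal T_d$ is spanned by the homomorphism counts of rooted trees with at most $d$ leaves.

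**Theorem 2.** *Over graphs whose stable coloring has $m\ge3$ classes, the maximum of $d_\odot$ is $\lfloor2(m-2)/3\rfloor$. The maximum of $\lambda$ is the largest product of positive integers with sum $m-2$.*

*Proof. Upper bounds.* Apply Lemma 1 to the one-class partition. The process ends with a space $X_h\subseteq\mathbb K^W$ that induces $W$, and (1) gives $s_1+\dots+s_h\le m-2$. By induction, $X_i\subseteq\mathcal T_{s_1\cdots s_i}$, and $X_i\subseteq S_j$ for $j=\sum_{l\le i}\lceil\log_2s_l\rceil$. Both bounds follow, since $\lceil\log_2s\rceil\le2s/3$ for $s\ge2$.

*Lower bounds.* The case $m=3$ is trivial. Otherwise take any nonempty list $s_1,\dots,s_{q-1}\ge2$ with sum at most $m-2$, and choose $s_q\ge1$ so that the parity tail $G$ has $m$ classes. We compute in $\mathbb R^U$ with the matrix $B$ of (2).

For $1\le j<q$ and $i\ge0$, let $Z_{j,i}$ be spanned by the characters $(-1)^\ell$ with $\ell\in\Lambda_j$ involving at most $i$ coordinates of block $j$. None of these spaces separates $0$ from $\delta_{q,1}$. They satisfy

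$$Z_{j,i}\odot Z_{j,i'}\subseteq Z_{j,i+i'},\qquad Z_{j,i}\subseteq Z_{j+1,0}\quad(j+1<q).$$

If $1\le i<s_j$, then $Z_{j,i}$ contains $\omega_0,\dots,\omega_{j-1},\beta_1,\dots,\beta_j$ and is orthogonal to the remaining vectors $\omega_l$ and $\beta_l$. By (2) it is $B$-invariant. In particular $S_0=\mathcal T_1\subseteq Z_{1,1}$.

If $S_l\subseteq Z_{j,1}$, then $S_{l+a}\subseteq Z_{j,2^a}$ for $a<\lceil\log_2s_j\rceil$. When $j+1<q$, the next space in the sequence lies in $Z_{j+1,1}$. Hence $d_\odot\ge\sum_{j<q}\lceil\log_2s_j\rceil$. Blocks of size $3$, together with one of size $2$ when $m-2\equiv2\pmod3$, give $\lfloor2(m-2)/3\rfloor$.

Finally put $\kappa_j=s_1\cdots s_j$, with $\kappa_0=1$. The same rules and induction on $d$ give

$$\mathcal T_d\subseteq Z_{j,\lfloor d/\kappa_{j-1}\rfloor}\qquad(\kappa_{j-1}\le d<\kappa_j,\ \ 1\le j<q),$$

because $\lfloor x\rfloor+\lfloor y\rfloor\le\lfloor x+y\rfloor$. So $\lambda\ge s_1\cdots s_{q-1}$, and we choose the list with the largest product. □

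## 5 CONCLUSION

The depth of about $m/2$ left by global filters also remains under features of any order and under spectral encodings. Within Definition 1, once filters or pair features are available, only a larger arity can improve the leading constant, and it does so logarithmically. It remains open whether graphs of size polynomial in $m$ attain the same bounds.

## A CONVEX SETS IN FULL

This appendix supplies the domain used in Lemma 3.

**Lemma A.1.** *Let $r\ge1$, let $\Gamma$ have girth greater than $2^pr$, and let $Y$ be $2^pr$-convex. Any $p$ nodes lie in an $r$-convex set $Y'\supseteq Y$ such that $\Gamma[Y']$ consists of $\Gamma[Y]$, separate trees, and trees attached to $Y$ by one edge each. When the attached trees are oriented away from $Y$, their leaves are among the given nodes.*

*Proof.* We add the nodes one at a time, halving the convexity parameter each time. It suffices to show the following: if $Y$ is $2r$-convex and the girth exceeds $2r$, then a node $x\notin Y$ can be added, either as an isolated vertex or as the end of a pendant path, so that the result is $r$-convex. These operations never join two components, and repeating them gives the stated shape.

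If $x$ has distance greater than $r$ from $Y$, take $Y\cup\{x\}$. Otherwise let $P$ be a shortest path from $Y$ to $x$, starting at $y_0\in Y$, and put $Y'=Y\cup V(P)$. We claim that every path of length at most $r$ with ends in $Y'$ uses only edges of $\Gamma[Y]\cup P$. This gives both $r$-convexity and $\Gamma[Y']=\Gamma[Y]\cup P$.

A counterexample contains a nontrivial subpath $Q$ with ends in $Y'$, no interior vertex in $Y'$, and no edge in $\Gamma[Y]\cup P$. There are three cases.

- If both ends of $Q$ lie in $Y$, then $Q$ contradicts the convexity of $Y$.
- If both lie on $P$, then $P\cup Q$ contains a cycle of length at most $2r$.
- Otherwise one end lies on $P-y_0$ and the other in $Y\setminus\{y_0\}$. Following $P$ from $y_0$ and then $Q$ gives a path of length at most $2r$ that has both ends in $Y$ and leaves $Y$.

Each case is impossible. □

## B THE FIRST LAYER IN FULL

*Proof of Proposition 4.* Let a $(0,4)$-twist with domain $Y$ map a $k$-tuple $\bar v$ to $\bar v'$. Views of $H^{(0)}$ are determined by types, so the first arguments of $\phi_0$ agree by Lemma 2. We compare the other two arguments fiber by fiber.

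Over a node of $Y$, the twist itself matches the contributions to the multisets. If it is a $(1,4)$-twist, it also matches the contributions to the filters, by Lemma 2.

Let $x\notin Y$. Call an edge $e=xz$ *active* if $z$ is adjacent to a node of $Y$. At most one edge at $x$ is active, since two would give either a $4$-cycle or a path of length $4$ through $x$ between nodes of $Y$. If none is active, the tuples $\bar vw$ and $\bar v'w$ have one common type for all $w$ over $x$.

Suppose $e=xz$ is active. All nodes $y\in Y$ adjacent to $z$ shift the form on $yz$ by the same bit $\varepsilon$, because $z\in Y$ as soon as there are two such nodes. So there is a function $F$ on $\mathbb F_2$ such that, for $w=(x,a)$,

$$\operatorname{type}(\bar vw)=F(\ell_e(a)),\qquad\operatorname{type}(\bar v'w)=F(\ell_e(a)+\varepsilon).\tag{5}$$

For a $(1,4)$-twist, $\varepsilon=0$ whenever $z$ has level $0$.

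*The multiset.* A nonconstant form takes both values equally often. So the fiber of $x$ contributes equally to the two multisets unless $\ell_e$ is constant and $\varepsilon=1$. In that case $z$ has level $0$, which is impossible for a $(1,4)$-twist.

On $G^*$ this case is harmless for every $(0,4)$-twist. Exactly two nodes are joined to $z$ by constant forms, one by $0$ and one by $1$. Neither lies in $Y$, since a constant form cannot be shifted by $1$. Both are joined to $z$ by active output edges, so they share the function $F$. By (5), their two fibers exchange contributions. This proves the claim for plain networks.

*The filters.* Assume the twist is a $(1,4)$-twist. Fix $i\le k$, a filter $M\in\mathcal M$ and a coordinate of $H^{(0)}$. Restrict the vectors $w\mapsto H^{(0)}(\bar v_{i\to w})$ and $w\mapsto H^{(0)}(\bar v'_{i\to w})$ to the fiber of $x\notin Y$. By (5), the restrictions have the form

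$$f=\alpha\mathbf 1_x+\eta\chi_e,\qquad f'=\alpha\mathbf 1_x+(-1)^\varepsilon\eta\chi_e,$$

with the second terms absent if no edge is active.

By the proof of Lemma 2, $M$ preserves the span of each group of characters. Characters of the base group agree at $v_i$ and $v'_i$, so $M\mathbf 1_x$ does too. Every character $\chi$ in the group of $\pm\chi_e$ satisfies $\chi(v'_i)=(-1)^\varepsilon\chi(v_i)$. At positive level this is the definition of $\varepsilon$. At level $0$ it holds because the group is the base group and $\varepsilon=0$. The vector $M\chi_e$ therefore satisfies the same identity, and

$$(Mf')(v'_i)=(Mf)(v_i).$$

Summing over all fibers shows that the third arguments of $\phi_0$ agree. □
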